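\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}[section]

\newcommand{\bv}[1]{\boldsymbol{#1}}
\newcommand{\W}{\bv{W}}
\newcommand{\Y}{\bv{Y}}
\newcommand{\p}{\bv{p}}
\newcommand{\x}{\bv{x}}
\newcommand{\uu}{\bv{u}}
\newcommand{\vv}{\bv{v}}
\newcommand{\one}{\bv{1}}
\newcommand{\bSigma}{\bv{\Sigma}}
\newcommand{\bbeta}{\bv{\beta}}
\newcommand{\bxi}{\bv{\xi}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}

\title{Minimax Experimental Design for an Incidence Outcome\\ when the Subjects are Partially Ordered}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study two-arm randomized experiments with an incidence (binary) outcome. Kapelner, Krieger and Azriel showed that pairwise matching minimizes the worst-case mean squared error in excess of the response noise, provided the subjects can be completely ranked by risk. With several covariates such a ranking is rarely available. We treat an arbitrary partial order on the $N$ subjects. Let $K$ be the largest number of mutually incomparable subjects. (1) Over all designs and all unbiased estimators, the minimax excess is exactly $K/N^2$. It is attained by alternating the arms along chains, and bias cannot reduce it to first order as $K\to\infty$. (2) For the difference in means under equal allocation, it lies between $K/N^2$ and $(K+3)/N^2$. Both bounds are sharp, and the earlier theorem is the case $K=1$. (3) Pairwise matching is minimax if and only if the order ranks its pairs. For large $K$, the best matching loses a factor between two and four.
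\end{abstract}

\section{Introduction}\label{sec:intro}

This paper asks how treatment should be assigned when the experimenter knows, for only some pairs of subjects, which of the two is at higher risk. There are $N=2n$ \emph{subjects}, with fixed \emph{covariates} $\x_1,\ldots,\x_N\in\mathbb{R}^d$ recorded in advance. Subject $i$ receives the treatment ($W_i=+1$) or the control ($W_i=-1$) and then yields a \emph{response} $Y_i\in\{0,1\}$. The target is the average risk difference. The experimenter chooses the \emph{design}, which is the law of $\W=(W_1,\ldots,W_N)^\top$. Familiar choices are balanced complete randomization (BCRD), blocking, and pairwise matching \citep[PM;][]{Greevy2004}.

Our starting point is Theorem 3.2 of \citet{KKA}. It says that if the subjects are sorted by their response probabilities, then PM on consecutive subjects is minimax for the difference in means among all equal-allocation designs. Sorting is possible when there is one covariate with a monotone effect. With two or more covariates it requires unknown model coefficients, and those authors leave the theory for $d>1$ open. Yet an experimenter often does know the direction of each risk factor. An older patient with a higher symptom score is at higher risk than a younger patient with a lower score, whereas nothing is known if the two factors disagree. Such knowledge is a \emph{partial order}.

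Other optimality results for matching and blocking compare block designs only \citep{Bai2022,AKK2022}, or assume smoothness. \citet{Kallus2018} derives matching from a Lipschitz norm, and \citet{AKK2026} show that blocking is asymptotically optimal for Lipschitz response probabilities. \citet{Harshaw2024} and \citet{Cytrynbaum2026} obtain gains from discrepancy minimization. When outcomes are bounded and \emph{nothing} is known about their order, the minimax problem over designs and estimators was recently solved by \citet{Hull2026} and \citet{Sudijono2026}. The risk is $1/N$ to first order, and Hull shows that pairing asymptotically doubles it. \citet{Aronow2026} solve the corresponding sampling problem for unbiased estimators. Thus the two extremes, a complete ranking and no ranking, are understood, and they lead to opposite advice about PM. We know of no minimax result for the orders in between.

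Here we show that every partial order is governed by one number, its \emph{width} $K$. We find the exact minimax value over all designs and unbiased estimators, at every sample size. Even for a complete ranking it is one quarter of the value for PM with the difference in means. For the difference in means we determine the value up to a sharp additive constant, and we characterize the orders for which PM is minimax.

Several ingredients are borrowed. Alternation along a sorted list is systematic sampling \citep{Madow1944}, and it has been proposed for trials with one covariate \citep{COSS2024}. Our estimator applies to whole chains the midpoint centering that \citet{Aronow2026} and \citet{Hull2026} apply to single subjects; it also resembles the end corrections of \citet{Yates1948}. Letting a monotone function vary freely on an antichain is a standard source of lower bounds in numerical integration \citep{Papageorgiou1993}. On the antichain we use priors of the kind in \citet{Sudijono2026}. What we add is that these upper and lower bounds meet, through the theorem of \citet{Dilworth1950}, together with a design that keeps the arms equal at an additive cost of three.

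Section~\ref{sec:model} gives the model and the designs, Section~\ref{sec:results} states the theorems, Section~\ref{sec:examples} evaluates them in examples and Section~\ref{sec:discussion} concludes. Proofs are in the Supplementary Material.

\section{The Model and the Designs}\label{sec:model}

Given the assignments, the responses are independent Bernoulli variables. The success probability of subject $i$ is $p_{T,i}$ under treatment and $p_{C,i}$ under control. Write
\[
\vv:=\p_T+\p_C,\qquad \bv{\delta}:=\p_T-\p_C,\qquad \tau:=\frac1N\one^\top\bv{\delta},\qquad \hat\tau:=\frac1n\W^\top\Y .
\]
Let $\cW$ be the set of designs that satisfy (A1) $\one^\top\W=0$ and (A2) $\E[\W]=\bv{0}$. We do not require a design to be uniform on its support. For designs in $\cW$, $\hat\tau$ is the difference in means.

Since $\E[Y_i\mid\W]=(v_i+W_i\delta_i)/2$, we have
\begin{equation}\label{eq:condmean}
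N\big(\E[\hat\tau\mid\W]-\tau\big)=\vv^\top\W .
\end{equation}
Under (A2), the expected conditional variance of $\hat\tau$ is the \emph{response noise}
\[
\nu:=\frac{2}{N^2}\sum_{i=1}^N\big\{p_{T,i}(1-p_{T,i})+p_{C,i}(1-p_{C,i})\big\}.
\]
With $\bSigma:=\E[\W\W^\top]$, this gives the mean squared error formula of \citet{KKA},
\begin{equation}\label{eq:mse}
\MSE[\hat\tau]=\nu+\frac{1}{N^2}\vv^\top\bSigma\vv .
\end{equation}

The experimenter knows a partial order $\preceq$ on the subjects, and nature chooses $(\p_T,\p_C)$ from
\[
\cP:=\{(\p_T,\p_C)\in[0,1]^{2N}:\vv\in\cV\},\qquad
\cV:=\{\vv\in[0,2]^N: v_i\le v_j\text{ whenever } i\preceq j\}.
\]
The main example has distinct covariate vectors, with $i\preceq j$ when $\x_i\le\x_j$ in every coordinate. Then $\cP$ contains every model that is nondecreasing in each covariate, whatever its link function and interactions. A total order gives the class of \citet{KKA}. Let $\cP_0\subset\cP$ be the \emph{noiseless} models, in which $\p_T$ and $\p_C$ have entries in $\{0,1\}$ and each respects the order. On $\cP_0$ we have $\nu=0$.

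For any design and any estimator $\check\tau$, our criterion is the scaled worst-case \emph{excess} MSE,
\[
Q(\W,\check\tau):=N^2\sup_{\cP}\big\{\MSE[\check\tau]-\nu\big\}.
\]
For $\W\in\cW$, Equation~\ref{eq:mse} gives $Q(\W,\hat\tau)=\max_{\vv\in\cV}\vv^\top\bSigma\vv$. This is the quantity that the minimax proof of \citet{KKA} controls. We return to the total MSE in Proposition~\ref{prop:total}.

A \emph{chain} is a set of mutually comparable subjects, and an \emph{antichain} is a set of mutually incomparable subjects. The \emph{width} $K$ is the size of a largest antichain. By Dilworth's theorem, the subjects can be partitioned into $K$ chains. Such a partition can be computed by bipartite matching \citep{Fulkerson1956}, and we fix one. To \emph{alternate} a chain with sign $\epsilon$ is to assign $\epsilon,-\epsilon,\epsilon,\ldots$ to its members from the highest down.

The \emph{alternating chain} design (AC) alternates the $K$ chains with independent fair signs $\epsilon_1,\ldots,\epsilon_K$. We use it with the corrected estimator
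\begin{equation}\label{eq:corrected}
\tilde\tau:=\hat\tau-\frac1N\sum_{c=1}^K\epsilon_c .
\end{equation}
The correction removes the average advantage of the arm that receives the top of each chain. AC satisfies (A2). It satisfies (A1) when all chains have even length, and in particular for a total order.

The \emph{balanced alternating chain} design (BAC) is meant for the uncorrected $\hat\tau$. Suppose $a$ chains have odd length and $b$ have even length. Then $a+b=K$, and $a$ is even. Call a vector of signs \emph{balanced} if it sums to zero. If $b=0$, BAC alternates the chains with a uniformly random balanced vector of signs. If $b\ge1$, it proceeds as follows.
\begin{enumerate}
\item Choose one even chain $J$ uniformly at random. Divide it into its lowest subject and the remaining upper part. Both parts have odd length.
\item Alternate the $a$ odd chains and the two parts of $J$ with a uniformly random balanced vector of $a+2$ signs. Let $\kappa\in\{-1,0,1\}$ be half of the upper sign of $J$ minus half of its lower sign.
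\item Alternate the other $b-1$ even chains with signs drawn uniformly subject to a prescribed sum. If $b$ is odd, the sum is $0$. If $b$ is even, the sum is $-\kappa$ when $\kappa\neq0$, and an independent fair sign when $\kappa=0$.
\end{enumerate}
The assignments in an alternated chain sum to its sign if its length is odd, and to zero otherwise. So BAC satisfies (A1). It satisfies (A2) because its law is invariant under $\W\mapsto-\W$.

\section{Theoretical Results}\label{sec:results}

In the first theorem the competing designs are unrestricted. They may violate (A1) and (A2). They may also be sequential, choosing the next subject and its arm in light of earlier responses. An estimator may be any function of the record of the experiment, and it is \emph{unbiased} if its mean is $\tau$ throughout $\cP$. The proof is in Sections~\ref{app:upper} and \ref{app:lower}.

\begin{theorem}[The minimax value is the width]\label{thm:exact}
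For every sample size and every partial order of width $K$, the following hold.
\begin{enumerate}
\item[(a)] The estimator $\tilde\tau$ is unbiased under AC, and
\[
Q(\mathrm{AC},\tilde\tau)=\min_{\W}\ \min_{\check\tau\ \mathrm{unbiased}}Q(\W,\check\tau)=K .
\]
\item[(b)] Let $\ell:\mathbb{R}\to[0,\infty)$ be convex, and let $S_K$ be a sum of $K$ independent fair signs. Then
\[
\min_{\W}\ \min_{\check\tau\ \mathrm{unbiased}}\ \max_{\cP_0}\ \E\,\ell\big(N(\check\tau-\tau)\big)=\E\,\ell(S_K),
\]
and the minimum is again attained by AC with $\tilde\tau$.
\item[(c)] Every design and every estimator, biased or not, satisfy
\[
Q(\W,\check\tau)\ge K\max\big\{\tfrac14,\ 1-8K^{-1/3}\big\}.
\]
\end{enumerate}
\end{theorem}

When no two subjects are comparable, $K=N$ and AC is independent coin flipping. Then $\tilde\tau$ is the centered Horvitz--Thompson estimator studied by \citet{Hull2026} and \citet{Sudijono2026}. The latter authors show that in this case the noiseless minimax risk over all estimators is $N^{-1}-(1.617\ldots+o(1))N^{-4/3}$. So the exponent $1/3$ in part (c) cannot be improved in general.

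We next keep the estimator $\hat\tau$ and the constraints (A1) and (A2). The following is proved in Section~\ref{app:dim}.

\begin{theorem}[BAC is minimax for the difference in means up to an additive three]\label{thm:dim}
For every sample size and every partial order of width $K$,
\[
\max\{K,4\}\ \le\ \min_{\W\in\cW}Q(\W,\hat\tau)\ \le\ Q(\mathrm{BAC},\hat\tau)\ \le\ K+3 .
\]
The minimum equals $K+3$ for a total order, and it equals $K$ for a certain order on six subjects.
\end{theorem}

For $K=1$ the minimax value is therefore $4$. PM attains it, which is the theorem of \citet{KKA}. The next result, proved in Section~\ref{app:pm}, shows exactly how far that theorem extends. Call a match structure \emph{ranked} if its pairs can be listed so that both members of each pair lie above both members of every later pair.

\begin{theorem}[PM is minimax if and only if its pairs are ranked]\label{thm:pm}
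\leavevmode
\begin{enumerate}
\item[(a)] Every PM design has $Q(\mathrm{PM},\hat\tau)\ge2K$, and some PM design has $Q(\mathrm{PM},\hat\tau)\le4K$.
\item[(b)] A PM design minimizes $Q(\W,\hat\tau)$ over $\cW$ if and only if its match structure is ranked. Otherwise $Q(\mathrm{PM},\hat\tau)\ge\max\{8,2K\}>K+3$. In particular, no PM design is minimax when $K\ge3$.
\end{enumerate}
\end{theorem}

All the lower bounds above are obtained within $\cP_0$. Hence the theorems also hold for any class of models between $\cP_0$ and $\cP$. On $\cP_0$ itself they are statements about the total MSE.

Discrete covariates produce ties, which we handle in Section~\ref{app:ties}.

\begin{remark}[Ties]\label{rem:ties}
Suppose that the subjects fall into cells on which $\vv$ is constant, and that the cells are partially ordered. Let $K$ be the largest number of mutually incomparable cells of odd size. Then $K\le\min_{\W\in\cW}Q(\W,\hat\tau)\le K+3$.
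\end{remark}

One may wonder whether the monotone class is too pessimistic compared with logistic regression, and whether the directions of the effects must be known. For continuous covariates, neither affects the rate. The proof is in Section~\ref{app:rate}.

\begin{theorem}[The rate for $d$ continuous covariates]\label{thm:rate}
Let $d\ge2$, and let $\x_1,\ldots,\x_N$ be independent draws from a density on $[0,1]^d$ bounded by $M$. For each $\eta\in(0,1)$ there are $c,C>0$, depending only on $d$, $M$ and $\eta$, such that both of the following hold with probability at least $1-\eta$.
\begin{enumerate}
\item[(a)] One PM design has $\vv^\top\bSigma\vv\le CN^{1-1/d}$ whenever $v_i=f(\x_i)$ and $f:[0,1]^d\to[0,2]$ is monotone in each coordinate. Each coordinate may have its own unknown direction.
\item[(b)] Every $\W\in\cW$ has $\sup\vv^\top\bSigma\vv\ge cN^{1-1/d}$, where the supremum is over the logistic models $p_{T,i}=p_{C,i}=\mathrm{expit}(\beta_0+\bbeta^\top\x_i)$ with nonnegative slopes.
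\end{enumerate}
\end{theorem}

The minimax excess MSE of the difference in means is thus of order $N^{-1-1/d}$ for logistic and monotone models alike. The tools for this theorem are classical. Part (a) builds a matching with low crossing number, as \citet{ChazelleWelzl1989} do for half-spaces. Part (b) is the Fourier method of discrepancy theory \citep{BeckChen1987}, restricted to directions in one orthant; see \citet{Alexander1990} for general half-spaces.

Finally, \citet{KKA} state their theorem for the total MSE, but their argument treats only the quadratic form in Equation~\ref{eq:mse}. Since $\nu$ also varies with nature's choice, the two readings differ. Section~\ref{app:total} shows that their statement is true in the literal reading as well, and gives the value.

\begin{proposition}[The total MSE]\label{prop:total}
Let $n\ge2$. For every partial order,
\[
\frac1N+\frac{1}{N^2(N-2)}\ \le\ \min_{\W\in\cW}\max_{\cP}\MSE[\hat\tau]\ \le\ \frac{1}{N-1}.
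\]
For a total order, PM on consecutive subjects attains the lower bound.
\end{proposition}

The two bounds nearly coincide because nature can set every probability to $1/2$, which makes the covariates useless. The worst-case total MSE therefore says little about the value of an order. This is our reason for working with the excess.

\section{Numerical Examples}\label{sec:examples}

Table~\ref{tab:values} evaluates the theorems for $N=256$; no simulation is involved. BCRD has $Q=N^2/(N-1)$ for every order. This follows from Equation~\ref{eq:balanced} below, because nature can always give $v_i=2$ to half of the subjects and $v_i=0$ to the rest. The width in the third row is $\binom84$, by Sperner's theorem.

\begin{table}[ht]
\centering\small
\begin{tabular}{lccccc}
\hline
Known order & $K$ & BCRD & Best PM & BAC & AC with $\tilde\tau$\\
\hline
Complete ranking & 1 & 257.0 & 4 & 4 & 1\\
Two 16-level risk factors & 16 & 257.0 & 32 to 64 & 16 to 19 & 16\\
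Eight binary risk factors & 70 & 257.0 & 140 to 280 & 70 to 73 & 70\\
None & 256 & 257.0 & 512 & 257.0 & 256\\
\hline
\end{tabular}
\caption{The criterion $Q$ for $256$ subjects. The middle rows have one subject per covariate profile. BCRD, PM and BAC are used with $\hat\tau$.}
\label{tab:values}
\end{table}

For two independent continuous risk factors, $K$ is distributed as the length of the longest decreasing subsequence of a uniformly random permutation. Hence $K/\sqrt N\to2$ in probability \citep{LoganShepp1977,VershikKerov1977}. By Theorems~\ref{thm:exact} and \ref{thm:dim}, the minimax excess MSE is then $(2+o_P(1))N^{-3/2}$, both over all estimators and for the difference in means. By Theorem~\ref{thm:pm}, every PM design has at least $(4-o_P(1))N^{-3/2}$.

\section{Discussion}\label{sec:discussion}

In the worst case, $N$ partially ordered subjects contribute as much excess error as $K$ subjects about whom nothing is known. Alternation reduces each chain to a single such subject. PM on a sorted list is minimax for the difference in means because there is only one chain. With many chains, their signs should be balanced against one another or corrected for, and PM does neither.

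These are worst-case guarantees, and they have a price. If $\vv$ is constant, PM has no excess at all, whereas $\tilde\tau$ may have some. The estimator $\tilde\tau$ also needs to know which end of the order is the top. The results for $\hat\tau$ do not, since $\vv$ and $2\cdot\one-\vv$ give the same quadratic form. Moreover, AC has only $2^K$ assignments. When $K$ is small, randomization tests are therefore coarse, and there is little protection if the assumed order is wrong. PM remains attractive in such cases, and Theorem~\ref{thm:pm} bounds its cost.

Several questions remain. We have not found the exact value for biased estimators, nor the exact value for the difference in means within the interval $[K,K+3]$. For the total MSE under a general order we have only the bounds of Proposition~\ref{prop:total}. It would also be useful to know the smallest $Q$ compatible with a bound on the largest eigenvalue of $\bSigma$, a condition used for inference by \citet{AKK2026}, and to treat unequal allocation.

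\pagebreak
\appendix
\begin{center}\LARGE Supplementary Material\end{center}

\section{Proofs}

We use three elementary facts. Throughout, $\uu:=\vv-\one$.

First, call a set $U$ of subjects an \emph{up-set} if $i\in U$ and $i\preceq j$ imply $j\in U$. Every $\vv\in\cV$ equals $\int_0^1 2\cdot\one_{\{i:\,v_i>2s\}}\,ds$, and each set in the integrand is an up-set. So a convex function on $\cV$ attains its maximum at $2\cdot\one_U$ for some up-set $U$.

Second, fix an antichain $A$ of size $K$, and let $U_0$ be the set of subjects strictly above some member of $A$. It is disjoint from $A$. Any subject strictly above a member of $A\cup U_0$ lies in $U_0$. So $U_0\cup A'$ is an up-set for every $A'\subseteq A$.

Third, distinct entries of a uniformly random balanced vector of $m$ signs have covariance $-1/(m-1)$. Hence, for real $z_1,\ldots,z_m$,
\begin{equation}\label{eq:balanced}
\E\Big(\sum_{i=1}^m\epsilon_iz_i\Big)^2=\frac{m\sum_iz_i^2-(\sum_iz_i)^2}{m-1}.
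\end{equation}

\subsection{The Risk of AC}\label{app:upper}

List the values of $\vv$ on chain $c$ as $v_{c,1}\ge v_{c,2}\ge\cdots$, and put $\alpha_c:=v_{c,1}-v_{c,2}+v_{c,3}-\cdots$. An alternating sum of nonincreasing nonnegative terms lies between zero and its first term, so $|\alpha_c-1|\le1$. By Equations~\ref{eq:condmean} and \ref{eq:corrected},
\begin{equation}\label{eq:acerror}
N\big(\E[\tilde\tau\mid\W]-\tau\big)=\sum_{c=1}^K\epsilon_c(\alpha_c-1).
\end{equation}
The right side has mean zero, so $\tilde\tau$ is unbiased. The correction is a function of $\W$, so the expected conditional variance of $\tilde\tau$ is still $\nu$. Therefore
\[
N^2\big(\MSE[\tilde\tau]-\nu\big)=\sum_{c=1}^K(\alpha_c-1)^2\le K .
\]

On $\cP_0$ the responses are determined by $\W$, so Equation~\ref{eq:acerror} gives $N(\tilde\tau-\tau)$ itself. The function $\bv{z}\mapsto\E\,\ell(\sum_c\epsilon_cz_c)$ is convex. On $[-1,1]^K$ it is thus maximized at a vertex, and at every vertex it equals $\E\,\ell(S_K)$. This proves the upper bounds in Theorem~\ref{thm:exact}(a) and (b). \hfill$\blacksquare$

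\subsection{No Design and Estimator Do Better}\label{app:lower}

\paragraph{Reduction to $K$ signs.}
Set $p_{T,i}=p_{C,i}=1$ on $U_0$, and $p_{T,i}=p_{C,i}=0$ outside $A\cup U_0$. For $i\in A$, set
\[
p_{T,i}=\frac{1+B_i^+}{2},\qquad p_{C,i}=\frac{1-B_i^-}{2},
\]
where the pairs of signs $(B_i^+,B_i^-)$ are drawn independently from one law that is invariant under swapping the two coordinates. Every realization lies in $\cP_0$. So the maximum risk over $\cP_0$ is at least the risk averaged over these draws.

Assigning $i\in A$ reveals one coordinate of its pair, while the responses outside $A$ are constants. Let $\zeta$ denote all external randomization used by the design and the estimator. For the $k$th member of $A$ to be assigned, let $B_k$ be the revealed coordinate and $B_k'$ the hidden one. The identity and the arm of this member are functions of $\zeta,B_1,\ldots,B_{k-1}$. By induction, given $\zeta$ and the first $k-1$ pairs, the pairs of the unassigned members are still independent with the original law. That law is invariant under swapping. Hence the pairs $(B_k,B_k')$, $k=1,\ldots,K$, are independent with the original law, and are independent of $\zeta$. The scaled estimator $g:=N\check\tau$ is a function of $(\zeta,B_1,\ldots,B_K)$, and the scaled target is
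\[
T:=N\tau=\frac12\sum_{k=1}^K(B_k+B_k').
\]

For $\theta\in(-1,1)$ we use the following law. It gives probability $(1-|\theta|)/2$ to each of $(1,-1)$ and $(-1,1)$, and probability $|\theta|$ to $(\mathrm{sgn}\,\theta,\mathrm{sgn}\,\theta)$. Under it, the $B_k$ are independent signs with mean $\theta$. Write $S:=\sum_kB_k$.

\paragraph{Unbiased estimators.}
Unbiasedness gives $\E_\theta[g]=\E_\theta[T]=K\theta=\E_\theta[S]$ for all $\theta$. The statistic $S$ is sufficient and complete in this binomial model, so $\E[g\mid S]=S$. At $\theta=0$ we have $T=0$ almost surely. Jensen's inequality then gives
\[
\E_0\,\ell(g-T)=\E_0\,\ell(g)\ge\E_0\,\ell(S)=\E\,\ell(S_K).
\]
This is the lower bound in part (b). Taking $\ell(z)=z^2$, and recalling that $\nu=0$ on $\cP_0$, gives the lower bound in part (a).

\paragraph{Arbitrary estimators.}
If we instead take the two coordinates to be independent fair signs, then $T$ has conditional variance $K/4$ given the data. Hence $Q\ge K/4$.

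For the other bound in part (c), let $h:=2K^{-1/3}$. We may assume $h<1/4$, since otherwise the bound is trivial. Give $\theta$ the density $\lambda(\theta)=h^{-1}\cos^2(\pi\theta/(2h))$ on $[-h,h]$, and let $\|\cdot\|$ be the $L^2$ norm under the joint law.

The van Trees inequality \citep{GillLevit1995} states that, for a smooth prior vanishing at the ends of its interval, every estimator of $\theta$ has Bayes squared error at least $(\E\,\mathcal{I}(\theta)+\int\lambda'^2/\lambda)^{-1}$, where $\mathcal{I}$ is the Fisher information. Here $\mathcal{I}(\theta)=K/(1-\theta^2)$ and $\int\lambda'^2/\lambda=\pi^2/h^2$. Applying it to $g/K$ and using $Kh^3=8$,
\[
\|g-K\theta\|\ge\sqrt K\Big(\frac{1}{1-h^2}+\frac{\pi^2h}{8}\Big)^{-1/2}\ge\sqrt K\,(1+2h)^{-1/2}\ge\sqrt K\,(1-h).
\]
Next, checking the two values of $B_k$ shows that
\[
\E_\theta\Big[\frac{B_k+B_k'}{2}\,\Big|\,B_k\Big]=\frac{\theta+|\theta|B_k}{1+|\theta|}=\theta+\frac{|\theta|}{1+|\theta|}(B_k-\theta).
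\]
So $\bar T:=\E[T\mid\theta,\zeta,B_1,\ldots,B_K]$ equals $K\theta+\frac{|\theta|}{1+|\theta|}(S-K\theta)$, and $\|\bar T-K\theta\|\le h\sqrt K$. Therefore
\[
\|g-T\|\ge\|g-\bar T\|\ge\|g-K\theta\|-\|\bar T-K\theta\|\ge\sqrt K\,(1-2h).
\]
Squaring gives $Q\ge K(1-4h)=K(1-8K^{-1/3})$. \hfill$\blacksquare$

\subsection{The Difference in Means under BAC}\label{app:dim}

\paragraph{Lower bound.}
Under (A2), $\hat\tau$ is unbiased, so $Q\ge K$ by Theorem~\ref{thm:exact}. A maximal subject $i$ forms an up-set by itself. Taking $\vv=2\cdot\one_{\{i\}}$ gives $Q\ge4$.

\paragraph{Reduction to extreme points.}
By (A1), $\vv^\top\W=\uu^\top\W$. On a chain of odd length, the alternating sum of $\uu$ from the top lies between the smallest and the largest value of $\uu$ on that chain. Let $r_1,\ldots,r_a\in[-1,1]$ be these sums for the odd chains. For the $j$th even chain, let $t_j$ be the alternating sum over its upper part, and let $s_j$ be the value of $\uu$ at its lowest subject. Then $-1\le s_j\le t_j\le1$.

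Alternating the whole of chain $j$ with sign $\gamma_j$ contributes $\gamma_j(t_j-s_j)$ to $\uu^\top\W$. Hence, for every realization of BAC, $\uu^\top\W$ is linear in $(\bv{r},\bv{t},\bv{s})$. So $\E(\uu^\top\W)^2$ is convex in these variables, and it suffices to bound it at the extreme points. There $r_i=\pm1$, and each even chain is either \emph{split}, with $(t_j,s_j)=(1,-1)$, or \emph{unsplit}, with $t_j=s_j=\pm1$.

If $b=0$, Equation~\ref{eq:balanced} gives the bound $a^2/(a-1)\le K+2$. Assume from now on that $b\ge1$. Let $k$ be the number of split chains, and put $q:=\min\{k,b-k\}/b$. Write $\uu^\top\W=G+H$, where $G$ is the contribution of step 2 of the design and $H$ is that of step 3.

\paragraph{The contribution of step 2.}
Let $R:=\sum_ir_i$, which is even because $a$ is even. By Equation~\ref{eq:balanced},
\[
\E[G^2]=\frac{(a+2)^2-\E(R+t_J+s_J)^2}{a+1}=a+3+\frac{1-\E(R+t_J+s_J)^2}{a+1}.
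\]
The even integer $R+t_j+s_j$ is nonzero for every split chain if $R\ne0$, and for every unsplit chain if $R=0$. Thus $\E(R+t_J+s_J)^2\ge4q$. Since $1-4q\le(1-2q)^2$,
\begin{equation}\label{eq:G}
\E[G^2]\le a+3+(1-2q)^2 .
\end{equation}

\paragraph{The contribution of step 3.}
We claim that
\begin{equation}\label{eq:H}
\E[H^2+2GH]\le\frac{4k(b-k)}{b}=b-b(1-2q)^2 .
\end{equation}
Adding Equations~\ref{eq:G} and \ref{eq:H} then gives $\E(\uu^\top\W)^2\le a+b+3=K+3$, as required.

Let $k'$ be the number of split chains other than $J$. It equals $k-1$ with probability $k/b$, and $k$ otherwise. The variable $H$ is twice the sum of the signs of these $k'$ chains. If $b=1$, both sides of Equation~\ref{eq:H} vanish.

Suppose $b\ge3$ is odd. Given $J$, the variable $H$ has mean zero and is independent of $G$. Equation~\ref{eq:balanced} gives $\E[H^2\mid J]=4k'(b-1-k')/(b-2)$. Averaging over $J$ yields
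\[
\frac{4}{b-2}\Big\{\frac kb(k-1)(b-k)+\frac{b-k}{b}\,k(b-1-k)\Big\}=\frac{4k(b-k)}{b}.
\]

Suppose $b$ is even. Given $J$, the sum prescribed in step 3 is a fair sign. So the $b-1$ signs are distributed as $b-1$ entries of a uniformly random balanced vector of length $b$, and
\[
\E[H^2\mid J]=\frac{4k'(b-k')}{b-1}.
\]
Given $J$ and the signs of step 2, the mean of $H$ is $-2k'\kappa/(b-1)$. Distinct signs of step 2 have covariance $-1/(a+1)$, so
\[
\E[\kappa G\mid J]=\frac{a+2}{2(a+1)}(t_J-s_J).
\]
This is at least $1$ if $J$ is split, and it is $0$ otherwise. Hence $\E[2GH\mid J]$ is at most $-4(k-1)/(b-1)$ if $J$ is split, and is $0$ otherwise. Averaging over $J$,
\[
\E[H^2+2GH]\le\frac{4}{b-1}\Big\{\frac kb(k-1)(b-k)+\frac{b-k}{b}\,k(b-k)\Big\}=\frac{4k(b-k)}{b}.
\]
This proves the claim.

\paragraph{Sharpness.}
For a total order, the two bounds give the value $4=K+3$. For the other end, take an antichain $A$ of four subjects, with one further subject above all four and one below all four. Then $K=4$. On $A$, draw uniformly one of the eight sign vectors with sum $\pm2$. Give both remaining subjects the sign opposite to that sum. This design lies in $\cW$. The four signs on $A$ are exchangeable and their sum has variance $4$, so they are uncorrelated.

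Every up-set other than the empty set and the full set contains the top subject and omits the bottom one. At such an up-set these two subjects cancel in $\uu^\top\W$, and $\E(\uu^\top\W)^2=\sum_{i\in A}u_i^2=4$. The two trivial up-sets give zero. So $Q=4=K$. \hfill$\blacksquare$

\subsection{When PM is Minimax}\label{app:pm}

An up-set \emph{cuts} a pair if it contains exactly one of its members. Under PM, $\vv^\top\bSigma\vv$ is the sum of $(v_i-v_j)^2$ over the pairs. So $Q(\mathrm{PM},\hat\tau)$ is four times the largest number of pairs cut by an up-set.

\paragraph{Part (a).}
At least $K/2$ pairs meet $A$. The pairs are disjoint, so we can choose $A'\subseteq A$ such that $U_0\cup A'$ cuts all of them. Hence $Q\ge2K$.

For the upper bound, pair consecutive subjects in each chain, starting from the top. Pair the lowest subjects of the odd chains with one another in any way. An up-set meets each chain in a top segment. It therefore cuts at most one pair inside each chain, and none inside a chain that it contains entirely. If it cuts a pair of lowest subjects, then it contains one of their two chains entirely, and we charge the cut to that chain. Each chain is charged at most once, so $Q\le4K$.

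\paragraph{Part (b).}
Suppose the match structure is ranked. An up-set that cuts one pair contains every higher pair, so no up-set cuts two pairs. Then $Q=4$, which is minimal by Theorem~\ref{thm:dim}.

Conversely, suppose that no up-set cuts two pairs. Take any listing of the subjects from the top that is consistent with the order. Each initial stretch of the listing is an up-set. The first two subjects must be partners, since otherwise they form an up-set that cuts two pairs. By induction, the subjects in positions $2k-1$ and $2k$ are partners for every $k$.

Now let $i$ and $j$ be incomparable. List first the subjects strictly above $i$ or $j$, then $i$ and $j$, and then the rest, keeping each group consistent with the order. Exchanging $i$ and $j$ gives a second consistent listing. Both listings must display the same pairs, which forces $i$ and $j$ to be partners. So subjects from different pairs are always comparable, and any consistent listing ranks the pairs.

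A match structure that is not ranked therefore has $Q\ge8$, and also $Q\ge2K$ by part (a). Since $\max\{8,2K\}>K+3$ for every $K$, Theorem~\ref{thm:dim} shows that it is not minimax. Finally, if the match structure is ranked, then every antichain lies within one pair, so $K\le2$. \hfill$\blacksquare$

\subsection{Ties}\label{app:ties}

Within each cell, pair off all subjects but at most one, and randomize within these pairs. They contribute nothing to $\vv^\top\W$. An even number of subjects remain, one from each odd cell, and their order has width $K$. Applying BAC to them gives $Q\le K+3$.

For the lower bound, take $K$ mutually incomparable odd cells. Let $\uu$ equal an independent fair sign on each of them, $+1$ on every cell strictly above one of them, and $-1$ elsewhere. For any fixed assignment, the average of $(\uu^\top\W)^2$ over these signs is at least the sum of the squared assignment totals of the $K$ cells. Each total is odd, so this sum is at least $K$. \hfill$\blacksquare$

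\subsection{The Rate for Continuous Covariates}\label{app:rate}

We show that each part of Theorem~\ref{thm:rate} fails with probability at most $\eta/2$.

\paragraph{Part (a).}
Let $m:=\lceil N^{1/d}\rceil$, and divide $[0,1]^d$ into equal cubes indexed by $\bv{z}\in\{1,\ldots,m\}^d$. A \emph{row} consists of the $m$ cubes that share their last $d-1$ indices. Within each row, sort the subjects by the first covariate and pair them consecutively. At most one subject per row is left over. Pair the leftovers arbitrarily.

Suppose first that $f$ is nondecreasing in every coordinate, and let $U$ be an up-set for the coordinatewise order. Let $D$ be the set of $\bv{z}$ such that some cube $\bv{z}'\ge\bv{z}$ contains a subject outside $U$. Let $D^\circ:=\{\bv{z}:\bv{z}+\one\in D\}$. Both sets are downward closed in the grid, and $D^\circ\subseteq D$. Subjects in cubes outside $D$ belong to $U$. A subject in a cube of $D^\circ$ lies below a subject outside $U$, and so is itself outside $U$.

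Along each row, the cubes of $D^\circ$ come first, then those of $D\setminus D^\circ$, and then the rest. So each row has at most one cut pair with neither member in $D\setminus D^\circ$. Let $Z_D$ be the number of subjects in $D\setminus D^\circ$. Counting the leftover pairs as well, $U$ cuts at most $Z_D+2m^{d-1}$ pairs.

Now fix any downward closed $D$. The set $D\setminus D^\circ$ has at most one cube on each line in direction $\one$, and there are at most $dm^{d-1}$ such lines. Hence $Z_D$ is binomial with mean at most $NMd/m\le Mdm^{d-1}$, and $\E[e^{Z_D}]\le\exp\{(e-1)Mdm^{d-1}\}$. There are at most $4^{m^{d-1}}$ downward closed sets, because each of the $m^{d-2}$ planar slices is determined by a lattice path with $2m$ steps.

The same argument applies after reflecting any subset of the coordinates, since pairs within a row remain consecutive. By a union bound, the probability that some $Z_D$ exceeds $y$, in some one of the $2^d$ orientations, is at most
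\[
2^d\,4^{m^{d-1}}\exp\{(e-1)Mdm^{d-1}-y\}.
\]
This is at most $\eta/2$ when $y=C'm^{d-1}$ and $C'=C'(d,M,\eta)$ is large enough. Since $m\le2N^{1/d}$, part (a) follows from the first paragraph of Section~\ref{app:pm}.

\paragraph{Part (b).}
Fix the covariates and a design in $\cW$, and let $L$ be the supremum in the statement. Let $\mathbb{S}_+$ be the set of unit vectors with nonnegative entries. For $\bbeta\in\mathbb{S}_+$ and $\bxi\in\mathbb{R}^d$, put
\[
I(\bbeta,t):=\sum_{j:\,\bbeta^\top\x_j>t}W_j,\qquad F(\bxi):=\sum_{j=1}^NW_j\,e^{-\mathrm{i}\bxi^\top\x_j}.
\]
Take the logistic model with slopes $\lambda\bbeta$ and intercept $-\lambda t$, and let $\lambda\to\infty$. This shows that $L\ge4\,\E[I(\bbeta,t)^2]$ whenever $t$ differs from every $\bbeta^\top\x_j$.

By (A1), $I(\bbeta,\cdot)$ vanishes outside $[0,\sqrt d]$, and its Fourier transform at $s\neq0$ has modulus $|F(s\bbeta)/s|$. Plancherel's theorem and polar coordinates give, for every $\rho>0$,
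\[
\int_{\mathbb{S}_+}\int_0^{\sqrt d}I(\bbeta,t)^2\,dt\,d\bbeta
=\frac1\pi\int_{[0,\infty)^d}\frac{|F(\bxi)|^2}{\|\bxi\|^{d+1}}\,d\bxi
\ge\frac{1}{\pi(\rho\sqrt d)^{d+1}}\int_{[0,\rho]^d}|F(\bxi)|^2\,d\bxi .
\]
Consider the sum of two independent uniform vectors on $[0,\rho/2]^d$. Its density is supported on $[0,\rho]^d$ and is at most $(2/\rho)^d$. Its characteristic function has modulus
\[
\Phi(\bv{y}):=\prod_{l=1}^d\Big(\frac{\sin(\rho y_l/4)}{\rho y_l/4}\Big)^2,\qquad\text{with}\quad\int_{\mathbb{R}^d}\Phi=(4\pi/\rho)^d .
\]
Integrating $|F|^2$ against this density and expanding the square gives, for every assignment,
\[
\int_{[0,\rho]^d}|F|^2\ge(\rho/2)^d(N-\Psi),\qquad \Psi:=\sum_{i\ne j}\Phi(\x_i-\x_j).
\]
Hence $L\ge c_d(N-\Psi)/\rho$ for every design in $\cW$, where $c_d>0$ depends only on $d$.

Choose $\rho:=4\pi(4MN/\eta)^{1/d}$. The mean of $\Psi$ over the covariates is at most $N^2M(4\pi/\rho)^d=\eta N/4$. By Markov's inequality, $\Psi\le N/2$ with probability at least $1-\eta/2$. On that event, $L\ge c_dN/(2\rho)=cN^{1-1/d}$. \hfill$\blacksquare$

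\subsection{The Total MSE}\label{app:total}

We have $2\{p_{T,i}(1-p_{T,i})+p_{C,i}(1-p_{C,i})\}=1-u_i^2-\delta_i^2$, and $\bSigma\one=\bv{0}$ by (A1). So Equation~\ref{eq:mse} becomes
\[
N^2\,\MSE[\hat\tau]=N+\uu^\top\bSigma\uu-\|\uu\|^2-\|\bv{\delta}\|^2 .
\]
For each $\vv$, the worst case is $\bv{\delta}=\bv{0}$, which is always feasible.

For the lower bound, let $u_i=1$ at one maximal subject and $u_j=-s$ at all others, with $s=1/(N-2)$. For every design in $\cW$,
\[
\uu^\top\bSigma\uu-\|\uu\|^2=(1+s)^2-1-(N-1)s^2=2s-(N-2)s^2=\frac{1}{N-2}.
\]
For the upper bound, Equation~\ref{eq:balanced} shows that BCRD has $\uu^\top\bSigma\uu-\|\uu\|^2\le N/(N-1)$. Its MSE is thus at most $1/(N-1)$.

Finally, let $u_1\le\cdots\le u_N$. For PM on consecutive subjects,
\[
\uu^\top\bSigma\uu-\|\uu\|^2=-2\sum_{k=1}^nu_{2k-1}u_{2k}.
\]
This is nonpositive unless some pair has $u_{2k-1}<0<u_{2k}$. In that case, let $s$ be the smaller of the two absolute values. The product for this pair is at least $-s$. The product for each of the other $n-1$ pairs is at least $s^2$, by monotonicity. So the expression is at most $2s-(N-2)s^2\le1/(N-2)$, which matches the lower bound. \hfill$\blacksquare$

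\end{document}
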